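# Frank-Wolfe Meets Random Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional gradient method acquires one vertex per iteration, so it cannot converge faster than the best sparse approximation. Vijaykumar used metric entropy to deduce that a random polytope in $\mathbb R^d$ with $\mathrm{poly}(d)$ *vertices* requires $\tilde\Omega(d)$ iterations to reach error $O(1/d)$. For a random symmetric polytope with $\mathrm{poly}(d)$ *facets*, the same bound is only logarithmic.

We determine the true complexity for intersections of Gaussian slabs, at every accuracy and up to logarithmic factors. Error $\epsilon$ requires $\tilde\Theta(\min\{1/\epsilon,\sqrt d\}+\min\{1/\sqrt\epsilon,d\})$ vertices. Thus the slow $1/\epsilon$ rate survives despite exponentially many vertices, but only for about $\sqrt d$ iterations. For targets inside the domain the answer is $\tilde\Theta(\min\{1/\sqrt\epsilon,d\})$. This last upper bound holds for every symmetric polytope with polynomially many facets and bounded diameter.

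## 1. Introduction & Related Work

Frank-Wolfe and its variants replace projections by linear programs. Their $k$th iterate is a convex combination of about $k$ vertices, and this is the usual source of lower bounds (Jaggi, 2013; Mirrokni et al., 2017).

Vijaykumar (2022) made the argument domain specific by comparing the entropy of a polytope with its number of vertices. His average-case theorem concerns convex hulls of polynomially many random points. He observed that the bound becomes logarithmic for the cube, and suggested that domains with many vertices but tractable linear programs may behave much better. For sparse approximation in the cube this is correct, by binary expansion.

We ask what happens for a typical domain given by few inequalities, namely a random section of the cube (see Lonke, 1998). Can the logarithmic lower bound be improved there, and if so, all the way to $\tilde\Omega(d)$?

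Related work does not address this question. Harks and Prochno (2026) obtain sharp Frank-Wolfe bounds for a fixed target, and Rademacher and Shu (2020) show that condition numbers are exponentially large, both for Gaussian *vertices*. Deza et al. (2026) bound the facial distance of every polytope, which limits a method of analysis but does not bound sparsity. The approximate Carathéodory bounds of Reis and Rothvoss (2022) use only a norm ball containing the vertices. For our model we know of no earlier superlogarithmic lower bound, and no upper bound better than the classical $O(\min\{1/\epsilon,d\})$.

| Squared error | Target in the domain | Arbitrary target |
|---|---|---|
| $d^{-1/2}\le\epsilon\le1$ | $1/\sqrt\epsilon$ | $1/\epsilon$ |
| $d^{-1}\le\epsilon\le d^{-1/2}$ | $1/\sqrt\epsilon$ | $\sqrt d$ |
| $d^{-2}\le\epsilon\le d^{-1}$ | $1/\sqrt\epsilon$ | $1/\sqrt\epsilon$ |
| $\epsilon\le d^{-2}$ | $d$ | $d$ |

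*Table 1. Number of vertices that is necessary and sufficient, up to powers of $\log d$. The entropy bound is $O(\log(2/\epsilon))$ throughout.*

### 1.1 Discussion of Results

Table 1 restates Theorem 1. The logarithmic bound improves to a polynomial one, but at $\epsilon=1/d$ it improves only to $\tilde\Theta(\sqrt d)$. The two columns also differ polynomially. Consequently, no argument confined to targets inside the domain, as the entropy method is, can recover the right-hand column.

The lower bounds come from rare local configurations. Somewhere on the boundary, slightly more than $d$ facets almost meet while all others stay away. Elsewhere there is a large, well-shaped simplex face of dimension nearly $\sqrt d$.

We find these with the second moment method and planting (Achlioptas and Coja-Oghlan, 2008). The use of symmetric constraints, and of exposing constraints one at a time, follows work on perceptrons (Aubin et al., 2019; Perkins and Xu, 2021).

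## 2. Preliminaries

Let $\operatorname{conv}_k(P)$ be the set of convex combinations of at most $k$ vertices of a polytope $P$. We use Vijaykumar's two measures of complexity.

**Definition 1.** The *compressibility* $c(P,\delta)$ is the least $k$ such that every point of $P$ is within Euclidean distance $\delta$ of $\operatorname{conv}_k(P)$. The *sparse programming complexity* $S(P,\epsilon)$ is the least $k$ such that, for every target $y\in\mathbb R^d$,
$$\min_{x\in\operatorname{conv}_k(P)}\|x-y\|^2\le\min_{x\in P}\|x-y\|^2+\epsilon .$$

By the definitions and Carathéodory's theorem,
$$c(P,\sqrt\epsilon)\le S(P,\epsilon)\le d+1.\tag{1}$$
A lower bound on either quantity applies to every method that adds one vertex per iteration, including the away-step, pairwise and fully corrective variants.

**Definition 2.** Given independent standard Gaussian vectors $a_1,\dots,a_m\in\mathbb R^d$, called *rows*, the *Gaussian slab polytope* is
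$$P=\{x:|\langle a_i,x\rangle|\le1\text{ for all }i\le m\}.$$
We always assume that $d\to\infty$, $m/d\to\infty$ and $m\le d^\alpha$ for a fixed $\alpha$.

Almost surely $P$ is simple. With high probability the matrix of rows has least singular value at least $\sqrt m/2$, so $P$ lies in the ball of radius $2$.

*Remark 1.* A simple symmetric polytope has at least $2^d$ vertices (Bárány and Lovász, 1982). The entropy of $P$ at scale $\delta$ is at most $d\log(1+4/\delta)$. Hence the lower bound on $S(P,\delta^2/4)$ in Vijaykumar's Proposition 1 is $O(\log(2/\delta))$.

### 2.1 Notation

We write $L=\log d$ and take $d$ sufficiently large. "With high probability" (w.h.p.) means with probability $1-o(1)$. Constants in $\lesssim$, $\asymp$, $O$ and $\Omega$ may depend on $\alpha$. We write $A^+$ for the pseudoinverse, $\Pi_U$ for orthogonal projection onto $U$, and $\mathbf 1$ for the all-ones vector. Standard facts (F1)–(F5) are listed in Appendix B.

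## 3. Lower Bounds

**Theorem 1.** *Let $P$ be the Gaussian slab polytope, and let $\delta,\epsilon\in(0,1]$ depend arbitrarily on $d$. Put*
$$\psi=\min\{1/\epsilon,\sqrt d\}+\min\{1/\sqrt\epsilon,d\}.$$
*With high probability,*
$$L^{-13}\min\{1/\delta,d\}\lesssim c(P,\delta)\lesssim L\min\{1/\delta,d\},\qquad L^{-13}\psi\lesssim S(P,\epsilon)\lesssim\sqrt L\,\psi .$$

The lower bounds follow from Propositions 1 and 2 together with (1). The lemmas used along the way are proved in Appendix A, and the upper bounds in Section 4.

### 3.1 Gapped directions

Put $b=m/d$, define $t$ by $\mathbb P(|N(0,1)|>t)=1/b$, and work with $K=tP$. Then
$$t\to\infty,\qquad t^2\le2\alpha L,\qquad e^{-t^2/2}\asymp t/b .$$
Fix $\gamma\in[d^{-10},1/L]$ and an integer $n\in[d-\sqrt d,\ d+d/L^2]$. Take at least half of the rows and split them into $n$ blocks whose sizes differ by at most one.

For a unit vector $u$, call a row $a$ *near* if $t-\gamma\le|\langle a,u\rangle|\le t$, and *far* if $|\langle a,u\rangle|\le t-1/t$. Call $u$ *gapped* if each block has one near row and all its other rows are far. Let $Z$ be the normalized surface measure of the set of gapped directions.

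The *planted law* is the law of the rows given that a fixed $u$ is gapped. Under it, the components of the rows orthogonal to $u$ remain independent standard Gaussians, independent of the components along $u$.

Let $A$ be the $n\times d$ matrix of near rows, signed so that $z=Au$ is positive. Write
$$\eta=t\mathbf 1-z\in[0,\gamma]^n,\qquad G=A|_{u^\perp}.$$
By (F1), with high planted probability,
$$\|A\|\le\tfrac32t\sqrt n,\qquad\|G^\top\mathbf 1\|\le2n.\tag{2}$$

**Lemma 1.** *Let $u,u'$ be unit vectors and $\rho=\langle u,u'\rangle$.*

1. *Uniformly in $\rho$,*
$$\frac{\mathbb P(u,u'\text{ gapped})}{(\mathbb EZ)^2}(1-\rho^2)^{(d-3)/2}\le e^{-(1-o(1))d\rho^2/2}.$$
*In particular $\mathbb EZ^2=(1+o(1))(\mathbb EZ)^2$.*
2. *Suppose $|\rho|\le1/2$ and condition on both directions being gapped. The blocks are independent, and each has the same near row for $u$ and $u'$ with probability $O(1/t)$.*
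3. *Suppose a property has planted probability $1-o(1)$, uniformly in $u$. Then w.h.p. the gapped directions with that property have measure at least $\mathbb EZ/2$.*

### 3.2 Targets inside the domain

**Proposition 1.** *With high probability, $c(P,\delta)\gtrsim L^{-13}\min\{1/\delta,d\}$.*

*Proof.* We find a point whose slacks in the near constraints are small and evenly spread, although every useful vertex has sparse slacks. The usual argument for the simplex then applies to the slack vectors.

The claim is trivial unless $\delta\le L^{-12}$. Use all $m$ rows, with
$$q=\lceil\max\{L^3,\delta dL^9\}\rceil,\qquad n=d+q,\qquad\beta=q/d,\qquad\gamma=\sqrt\beta\,L^{-8}.$$
Put $\tau=\beta L^{-7}$ and $\Lambda=6\tau n$. Define the slack vector $s(x)=t\mathbf 1-Ax$. Let $h$ be the projection of $\eta$ onto $\ker A^\top$, and let $x_0=u+A^+\eta$. Since $s(x)=\eta-A(x-u)$, we have for every $x$
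$$s(x_0)=h,\qquad\langle h,s(x)\rangle=\|h\|^2,\qquad x=x_0-A^+s(x).\tag{3}$$

**Lemma 2.** *With high planted probability, $\|h\|_\infty\le\tau$ and $\|h\|^2\asymp\tau^2d/L^2$, and every far row $a$ satisfies*
$$|\langle a,A^+\xi\rangle|\le L^2\|\xi\|/\sqrt q\qquad\text{for }\xi\in\{\eta,e_1,\dots,e_n\}.$$

**Lemma 3.** *With high planted probability, at every $x\in K$ with $\|s(x)\|_1\le\Lambda$, fewer than $q$ far rows satisfy $|\langle a,x\rangle|=t$.*

By Lemma 1(3), w.h.p. some gapped $u$ satisfies (2) and both conclusions. Take $y=(1-\tau/t)x_0$. Then
$$s(y)=\tau\mathbf 1+(1-\tau/t)h\in[0,2\tau]^n .$$
Each far row has $|\langle a,y\rangle|\le t-1/t+L^2\gamma\sqrt{n/q}<t$. Thus $y\in K$.

Consider a vertex $v$ of $K$ with $\|s(v)\|_1\le\Lambda$. At least $d$ rows are tight at $v$. Fewer than $q$ of these are far, and at most $\Lambda/2t\le q$ are near rows with slack $2t$. So $s(v)$ has at most $3q$ nonzero entries. By (3), $\|s(v)\|_1\ge\|h\|^2/\tau\gtrsim\tau d/L^2$. Cauchy–Schwarz gives
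$$\|s(v)\|^2\gtrsim\frac{\tau^2d}{\beta L^4}.\tag{4}$$

Now suppose a convex combination $x=\sum_{i\le k}w_iv_i$ of vertices is within $t\delta$ of $y$. Since $\delta\le\tau/L^2$, (2) gives $\|s(x)-s(y)\|\le\tau\sqrt n$. Hence $\|s(x)\|\le3\tau\sqrt n$ and $\|s(x)\|_1\le\Lambda/2$.

Slacks are nonnegative, so by Markov's inequality the vertices with $\|s(v_i)\|_1\le\Lambda$ carry weight at least $1/2$. Nonnegativity and (4) now yield
$$9\tau^2n\ge\|s(x)\|^2\ge\sum_iw_i^2\|s(v_i)\|^2\gtrsim\frac1k\cdot\frac{\tau^2d}{\beta L^4}.$$
Therefore $k\gtrsim d/(qL^4)\gtrsim L^{-13}\min\{1/\delta,d\}$. Rescaling by $t$ completes the proof. ∎

### 3.3 Arbitrary targets

**Proposition 2.** *Let $j$ be an integer with $L\le j\le\sqrt d/L^4$, and put $\Delta=L^{-2}$. With high probability, $K$ has a face that is a $j$-simplex whose vertices lie within $d^{-4}$ of*
$$x,\ x+\Delta f_1,\ \dots,\ x+\Delta f_j$$
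*for some $x$ and orthonormal $f_1,\dots,f_j$. Consequently, w.h.p. $S(P,\epsilon)\gtrsim L^{-7}\min\{1/\epsilon,\sqrt d\}$.*

*Proof.* Reserve $M=\lceil jL\rceil$ rows. Apply Section 3.1 to the others, with $n=d-j$ and $\gamma=d^{-10}$. Each gapped direction supplies a $j$-dimensional flat. The reserved rows will cut a simplex out of one of these flats.

**Candidates.** For gapped $u$, choose an orthonormal basis $f_1,\dots,f_j$ of $\ker A$ as a measurable function of $A$. Put $U_u=\mathbb Ru+\ker A$ and $x_u=u+G^+\eta$, so that $Ax_u=t\mathbf 1$.

Call $u$ *good* if (2) holds, $\|x_u-u\|\le d^{-8}$, and $|\langle a,f_l\rangle|\le L$ for every far row $a$ and every $l$. This has high planted probability. Indeed, $\mathbb E\|G^+\|_F^2\le d$ by (F2). Also, given $A$, each $\langle a,f_l\rangle$ is a term of size at most $t$ plus a centered Gaussian of variance at most one.

Let $\nu$ be the normalized surface measure restricted to gapped directions and divided by $\mathbb EZ$. Call a pair $(u,u')$ *close* if
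$$|\langle u,u'\rangle|>L^{-2}\qquad\text{or}\qquad\|\Pi_{U_u}\Pi_{U_{u'}}\|_F>t^{-2}.$$

**Lemma 4.** *With high probability, $\nu^{\otimes2}(\text{close pairs})\le e^{-d/L^5}$.*

Fix the unreserved rows so that this holds and $\nu(\text{good})\ge1/2$, as Lemma 1(3) allows.

For good $u$, define vectors $\bar a_0,\dots,\bar a_j\in U_u$ by
$$\langle\bar a_0,u\rangle=t-\Delta/j,\qquad\langle\bar a_0,f_i\rangle=1/j,$$
$$\langle\bar a_l,u\rangle=t,\qquad\langle\bar a_l,f_i\rangle=-\mathbb 1\{i=l\}\qquad(l\ge1).$$
By (2), $\operatorname{dist}(u,\ker A)\ge\|z\|/\|A\|\ge1/2$. Hence these vectors have norm at most $3t-1$.

A row $a$ has *type $l$* for $u$ if $\|\Pi_{U_u}a-\bar a_l\|\le\gamma$. It is *harmless* for $u$ if $|\langle a,u\rangle|\le t/2$ and $\max_i|\langle a,f_i\rangle|\le L$.

**Lemma 5.** *Let $\pi$ be a probability measure on good directions with $\pi^{\otimes2}(\text{close pairs})\le e^{-d/(2L^5)}$. Let $a$ be a fresh Gaussian row.*

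1. *For each $l$, with probability $\Omega(1)$, $\pi\{u:a\text{ has type }l\}\ge d^{-12j}$.*
2. *With probability at least $1-1/d$, $\pi\{u:a\text{ is harmless}\}\ge1/2$.*

**Selection.** Start with all good directions as candidates and expose the reserved rows in order. At each step, let $\pi$ be the normalized restriction of $\nu$ to the current candidates. If the event in Lemma 5(1) occurs for the first type not yet obtained, keep the candidates for which the row has that type. Otherwise, or once all types have been obtained, keep those for which it is harmless.

Until the event in Lemma 5(2) fails, the candidates have measure at least
$$2^{-M-1}d^{-12j(j+1)}\ge e^{-d/(4L^5)},$$
so the lemma continues to apply. A failure occurs with probability at most $M/d=o(1)$. Since $M/j\to\infty$, all $j+1$ types are obtained w.h.p.

Choose a surviving $u$. We may also assume that all $m$ rows have norm at most $2\sqrt d$.

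**The face.** On the flat $\{Ax=t\mathbf 1\}=\{x_u+\sum_lw_lf_l\}$, the typed rows impose the inequalities
$$w_l\ge0\quad(1\le l\le j),\qquad\Delta-\textstyle\sum_lw_l\ge0,$$
with errors of at most $jd^{-7}$ in each coefficient.

In homogeneous coordinates, the unperturbed coefficient matrix has inverse of norm at most $\sqrt d$. The columns of that inverse are $(1/\Delta,0)$ and $(1/\Delta,e_l)$. The perturbation has norm at most $d^{-6}$, so it changes the inverse by at most $2d^{-5}$. The inequalities therefore define a simplex with the stated vertices.

At those vertices, every far or harmless row has absolute value at most $t-1/t+\Delta L+O(d^{-3})<t$. Every typed row has positive value. So the simplex is exactly the face $F=K\cap\{Ax=t\mathbf 1\}$.

**The lower bound.** Let $x^*$ be the centroid of $F$. In the unperturbed simplex, a combination of $k\le j/2$ vertices has at least $j/2$ zero coordinates, whereas each coordinate of the centroid is $\Delta/(j+1)$. Thus $\operatorname{dist}(x^*,\operatorname{conv}_k(F))\ge\Delta/(2\sqrt j)$.

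Let $g$ be an outer normal exposing $F$, and take $y=x^*+Rg$. The suboptimality of $x\in K$ is
$$\|x-x^*\|^2+2R\langle g,x^*-x\rangle .$$
By compactness, its minimum over $\operatorname{conv}_k(K)$ tends to $\operatorname{dist}(x^*,\operatorname{conv}_k(F))^2$ as $R\to\infty$. Rescaling gives $S(P,\epsilon)>j/2$ whenever $\epsilon\le1/(jL^6)$.

Finally take $j=\lfloor\min\{1/(\epsilon L^6),\sqrt d/L^4\}\rfloor$. If this is less than $L$, the claimed bound is trivial. ∎

## 4. Upper Bounds

### 4.1 Every symmetric polytope with few facets

The next result needs no randomness. It improves Maurey's $1/\delta^2$ (Pisier, 1981) to $\log(m)/\delta$. The proof combines a potential from packing problems (Young, 1995) with the residual doubling that Mirrokni et al. (2017) use under an inradius assumption.

**Theorem 2.** *Let $P=\{x:\|x\|_P\le1\}$ be any polytope with $\|x\|_P=\max_{i\le m}|\langle a_i,x\rangle|$. For each $y\in P$ and $\delta\in(0,1]$, there is a convex combination $x$ of at most $34\log(2m)/\delta$ vertices with $\|x-y\|_P\le\delta$. It can be computed with one linear minimization per vertex.*

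*Proof.* For each of the $2m$ signed rows $a$, put $s_a(x)=(1-\langle a,x\rangle)/2$. By symmetry, $s_a$ takes values in $[0,1]$ on $P$. Given vertices $v_1,\dots,v_i$, let
$$W_a=\exp\sum_{l\le i}\big(s_a(v_l)-2s_a(y)\big).$$
Choose a vertex $v_{i+1}$ minimizing the affine function $\sum_aW_ae^{-2s_a(y)}s_a(\cdot)$. Using $e^s\le1+2s$ on $[0,1]$ and then comparing with $y$,
$$\sum_aW_ae^{s_a(v_{i+1})-2s_a(y)}\le\sum_aW_ae^{-2s_a(y)}\big(1+2s_a(y)\big)\le\sum_aW_a .$$

The total weight thus stays at most $2m$. The mean $\bar v$ of the first $N$ vertices satisfies $s_a(\bar v)\le2s_a(y)+\log(2m)/N$ for all $a$. Equivalently, $\|2y-\bar v\|_P\le1+2\log(2m)/N$. Shrinking $2y-\bar v$ into $P$ gives
$$y=\tfrac12\bar v+\tfrac12y'+\tfrac12\xi,\qquad y'\in P,\qquad\|\xi\|_P\le2\log(2m)/N .$$

Repeat with $y'$ in place of $y$, for $J=\lceil\log_2(4/\delta)\rceil$ rounds. In round $r=0,\dots,J-1$ use $N_r=\lceil8\log(2m)2^{-r/2}/\delta\rceil$. Replace the last remainder by any vertex. The error is at most
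$$\sum_{r\ge0}2^{-r-1}\,\frac{\delta2^{r/2}}4+2^{1-J}\le\delta .$$
The number of vertices is at most $28\log(2m)/\delta+J+1\le34\log(2m)/\delta$. ∎

Since the Gaussian slab polytope lies in the ball of radius $2$, Theorem 2 and (1) give the upper bound on $c(P,\delta)$ in Theorem 1.

*Remark 2.* The simplex shows that symmetry is needed. The cross-polytope shows that the factor $\log m$ is needed. Proposition 1 shows that the exponent of $\delta$ is optimal, even on average and in the Euclidean norm.

### 4.2 Staying in a face

The shrinking step above may leave the optimal face, which is costly when the target is outside $P$. The following variant of Carathéodory's procedure stays in that face. Its use of orthogonal errors along a chain of faces resembles an argument of Bárány and Füredi (1988).

**Proposition 3.** *For the Gaussian slab polytope, w.h.p. and for all $\epsilon\in(0,1]$,*
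$$S(P,\epsilon)\lesssim\min\big\{1/\epsilon,\ \sqrt{dL}+\sqrt{L/\epsilon}\big\}.$$

*Proof.* Let $x^*$ be the projection of the target onto $P$. On the smallest face containing $x^*$, the suboptimality of $x$ equals $\|x-x^*\|^2$. Averaging independent vertices of that face with mean $x^*$ gives the bound $O(1/\epsilon)$.

For the second bound, consider a chain of faces $P=F_d\supset\dots\supset F_0$ with $\dim F_j=j$. One new row becomes tight in passing from $F_j$ to $F_{j-1}$. Let $\chi_j$ be its distance from the span of the previously tight rows. Call the step *bad* if $\chi_j^2\le e^{-3}j$.

For a fixed sequence of distinct row indices, the $\chi_j^2$ are independent chi-square variables with $j$ degrees of freedom. By the Chernoff bound, step $j$ is bad with probability at most $e^{-j}$. So any $N$ specified steps are all bad with probability at most $e^{-N^2/2}$. A union bound over $m^d$ sequences and $2^d$ sets of steps shows that w.h.p. every chain has at most $N=\lceil2\sqrt{d\log(2m)}\rceil$ bad steps.

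Fix an integer $k$. We maintain a face $F$, a weight $w$ and a remainder $r\in wF$. Initially $F$ is the smallest face containing $x^*$, $w=k$ and $r=kx^*$. To *record* $\theta v$ means to add it to the output and replace $(r,w)$ by $(r-\theta v,w-\theta)$.

While $w>0$, pick a vertex $v$ of $F$. Let $\theta\in[0,\min\{1,w\}]$ be maximal subject to $r-\theta v\in(w-\theta)F$. If $\theta=\min\{1,w\}$, record $\theta v$. Otherwise some signed row $a$ defines a facet $F'$ of $F$ and satisfies
$$w-\langle a,r\rangle=\theta(1-\langle a,v\rangle)\le2 .$$
There are then two cases.

- If the step from $F$ to $F'$ is bad, record $\theta v$ and pass to $F'$.
- If not, $r$ is within $2/\chi_j\le9/\sqrt j$ of the relative boundary of $wF$, where $j=\dim F$. Move $r$ to a nearest boundary point. The move is orthogonal to a facet containing that point. Pass to that facet.

At most $k+N+1$ vertices are recorded, with total weight $k$. Each move is parallel to the current face and orthogonal to the next, so the moves are pairwise orthogonal. The output divided by $k$ is therefore a point $x$ of the initial face with
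$$\|x-x^*\|^2\le k^{-2}\sum_{j\le d}81/j\lesssim L/k^2 .$$
Take $k\asymp\sqrt{L/\epsilon}$. ∎

Together with (1), this completes the proof of Theorem 1.

## 5. Conclusion

Exponentially many vertices do help conditional gradient methods on a typical symmetric polytope with few facets, but far less than the cube suggests. Their sparsity barrier remains polynomial, and at error $1/d$ it is $\tilde\Theta(\sqrt d)$.

We have not optimized the logarithms or treated asymmetric constraints. The hard targets of Proposition 2 may be far from $P$. Our upper bounds limit what sparsity arguments can prove, and do not assert that standard Frank-Wolfe variants attain these rates.

## Appendix A. Section 3 Proofs

### A.1 Proof of Lemma 1

Let $p_1$ and $p_0$ be the probabilities that a row is near and far, respectively. Gaussian tail estimates give $p_1\asymp\gamma t/b$ and $1-p_0\asymp1/b$. Let $p_{11},p_{10},p_{00}$ be the corresponding joint probabilities for $u,u'$.

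Consider a block of size $B\asymp b$. Let $r(\rho)$ be the probability that it meets the requirement for both directions, divided by the square of the probability for one. Separating equal and different near rows gives $r=r_=+r_{\ne}$, where
$$r_==\frac{p_{11}}{Bp_1^2}\Big(\frac{p_{00}}{p_0^2}\Big)^{B-1},\qquad r_{\ne}=\frac{B-1}B\Big(\frac{p_{10}}{p_1p_0}\Big)^2\Big(\frac{p_{00}}{p_0^2}\Big)^{B-2}.$$
We have $p_{10}\le p_1$, $p_{00}\le p_0$ and $p_0^{-B}=O(1)$. The bivariate Gaussian density gives $p_{11}\lesssim\gamma^2e^{-t^2/2}/\sqrt{1-\rho^2}$, while $Bp_1^2\asymp\gamma^2te^{-t^2/2}$. So for a constant $C\ge1$,
$$r_=\le\frac C{t\sqrt{1-\rho^2}},\qquad r_{\ne}\le C,\qquad r\le\frac1{Bp_1p_0^{B-1}}\le d^{10}.\tag{5}$$
Fix $\rho_0<1$ with $C\sqrt{1-\rho_0^2}=1/4$.

Suppose first that $|\rho|\ge\rho_0$. Then (5) gives $r\sqrt{1-\rho^2}\le1/2$. Use this for $\min\{n,d-3\}$ blocks, and $r\le d^{10}$ for the at most $d/L^2+3$ others. The left side of part 1 is at most $2^{-d+o(d)}\le e^{-d/2}$.

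For smaller correlations, first take $\rho=\rho_0$. Then
$$p_{00}-p_0^2\le\mathbb P(\text{the row is far for neither})\le4e^{-(t-1/t)^2/(1+\rho_0)}=o(1/b).$$
Hence $r(\rho_0)\le1+o(1)$. The block event is even, so by (F5) $r$ is a power series in $\rho^2$ with nonnegative coefficients and constant term one. Thus $1\le r(\rho)\le1+o(1)\rho^2$ on $[-\rho_0,\rho_0]$. Multiplying over blocks proves the inequality in part 1.

The inner product of two independent uniform directions has density $(1+o(1))\sqrt{d/2\pi}\,(1-\rho^2)^{(d-3)/2}$. Integration gives the second moment.

Part 2 follows from $r_=/r=O(1/t)$. For part 3, Chebyshev's inequality gives $Z/\mathbb EZ\to1$ in probability. The gapped directions lacking the property have expected measure $o(\mathbb EZ)$, and Markov's inequality finishes the proof. ∎

### A.2 Proof of Lemma 2

The entries of $\eta$ are independent, with densities comparable to the uniform density on $[0,\gamma]$. Its component orthogonal to $z$ is
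$$\eta'=\eta-\lambda z=(1+\lambda)\eta-\lambda t\mathbf 1,\qquad0\le\lambda\le\gamma/(t-\gamma).$$
Therefore $\|\eta'\|_\infty\lesssim\gamma$, and w.h.p. $\|\eta'\|\ge\operatorname{dist}(\eta,\mathbb R\mathbf 1)\gtrsim\gamma\sqrt n$.

Condition on $z$. The space $\ker A^\top$ is a uniform $q$-dimensional subspace of $z^\perp$. By (F3), w.h.p. $\|h\|^2\asymp\gamma^2q=\tau^2d/L^2$.

Write $h=(\|h\|^2/\|\eta'\|^2)\eta'+h'$. By rotation invariance, $h'$ has uniform direction in $\{z,\eta'\}^\perp$. Applying (F3) again, w.h.p.
$$\|h\|_\infty=O\big(\beta\gamma+\gamma\sqrt{\beta L}\big)=o(\tau).$$

Next, (F2) and Markov's inequality give $\|G^+\|_F^2\le\sqrt L\,d/q$ w.h.p. Each left singular vector of $G$ is uniform on the sphere. By (F3) and a union bound, w.h.p.
$$\|G^+\xi\|^2\lesssim\frac Ln\|G^+\|_F^2\|\xi\|^2\le L^{3/2}\|\xi\|^2/q\qquad\text{for }\xi\in\{z,\eta,e_1,\dots,e_n\}.$$

Let $\Pi$ project onto $\ker G^\top$, a uniform subspace of dimension $q+1$. The least squares formula gives
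$$A^+\xi=\theta u+G^+(\xi-\theta z),\qquad\theta=\langle\Pi z,\xi\rangle/\|\Pi z\|^2 .$$
By (F3), w.h.p. $|\theta|\le2\|\xi\|/\|z\|$ for all these $\xi$. Hence $\|A^+\xi\|\le L\|\xi\|/\sqrt q$.

Finally, condition on $A$. For a far row $a$ and a fixed $x$, the value $\langle a,x\rangle$ is a term of size at most $t\|x\|$ plus a centered Gaussian of variance at most $\|x\|^2$. A union bound gives $|\langle a,A^+\xi\rangle|\le L\|A^+\xi\|$ for all the required pairs w.h.p. ∎

### A.3 Proof of Lemma 3

Put $\zeta=L^{-3}$ and $N=\lceil q/L^2\rceil$. Let $\mathcal N$ consist of the points
$$x'=x_0-A^+s',\qquad s'=\frac\Lambda N\sum_{l\le N}\xi_l,\qquad\xi_l\in\{0,e_1,\dots,e_n\}.$$
This set depends only on $u$ and $A$, and $\log|\mathcal N|=o(q)$.

**Approximation.** Assume the conclusions of Lemma 2. Given $x\in K$ with $\|s(x)\|_1\le\Lambda$, sample the $\xi_l$ independently with mean $s(x)/\Lambda$. By (3), $\mathbb Ex'=x$. For each far row $a$,
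$$|\langle a,\Lambda A^+\xi_l\rangle|\le12\sqrt q\,L^{-5}.$$
Hoeffding's inequality bounds the probability of $|\langle a,x-x'\rangle|>\zeta$ by $2e^{-\Omega(L^2)}<1/m$. So some $x'\in\mathcal N$ agrees with $x$ to within $\zeta$ on every far row.

**A fixed point of $\mathcal N$.** Now condition only on $A$ and on the inner products of all rows with $u$. Assume (2) and $\|h\|_\infty\le\tau$, which this conditioning determines.

Write $x'=\lambda u+w$ with $w\perp u$, and put $\sigma=\|w\|$. Over the far rows, the values $X_a=\langle a,x'\rangle$ are independent Gaussians with variance $\sigma^2$. We claim that
$$\mathbb P\big(\big||X_a|-t\big|\le\zeta\big)\le\mathbb P(|X_a|>t+\zeta)+1/m.\tag{6}$$

Suppose $\sigma\le L^{-2}$. Since $AA^+\mathbf 1=\mathbf 1-h/t$,
$$\big|\tfrac1n\langle\mathbf 1,Ax'\rangle-t\big|\le\tau+2\Lambda/n=13\tau .$$
By (2), $|\lambda|(t-\gamma)\le t+13\tau+2\sigma$. It follows that $|\mathbb EX_a|\le t-1/t+3L^{-2}$. The left side of (6) is then $e^{-\Omega(L^3)}\le1/m$.

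Suppose instead $\sigma>L^{-2}$, so that $\zeta/\sigma\le1/L$. If $[t-\zeta,t+\zeta]$ is more than $\sigma\sqrt{2\log(2m)}$ from the mean, its probability is at most $1/(2m)$. Otherwise the density varies by a factor $1+o(1)$ on $[t-\zeta,t+7\zeta]$, so the interval is less likely than $(t+\zeta,t+7\zeta]$. The same argument applies near $-t$. This proves (6).

**Union bound.** Let $Y_a$ equal $2$ if $||X_a|-t|\le\zeta$, equal $0$ if $|X_a|>t+\zeta$, and equal $1$ otherwise. By (6), $\mathbb E\prod_aY_a\le e$.

If $x$ violates the lemma, its approximant has $\prod_aY_a\ge2^q$. The probability that any point of $\mathcal N$ does so is at most $e|\mathcal N|2^{-q}=o(1)$. ∎

### A.4 Proof of Lemma 4

By Markov's inequality, it suffices to bound the expected measure of close pairs by $e^{-\Omega(d/L^4)}$. Lemma 1(1) does this for pairs with $|\rho|>L^{-2}$. It also shows that the expected measure of all pairs is $1+o(1)$.

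So fix $u,u'$ with $|\rho|\le L^{-2}$ and condition on both being gapped. Let $I,I'$ index their near rows. By Lemma 1(2),
$$\mathbb P(|I\cap I'|>n/2)\le2^nO(1/t)^{n/2}\le e^{-d}.$$
Condition on sets $I,I'$ with smaller intersection and on the rows in $I'$. This fixes $U_{u'}$. Write $J=I\cap I'$ and $D=I\setminus I'$.

The rows in $D$ are conditioned to be near for $u$ and far for $u'$. Since $t|\rho|\le1/t$, a row near for $u$ fails to be far for $u'$ with probability at most $\mathbb P(|N(0,1)|>t-2/t)=O(1/b)$. We may therefore drop the second condition at the cost of a factor $e^{O(d/b)}$ in probability. Do so, and also condition on $z$.

The space $W=U_u\cap u^\perp$ equals $\{w\perp u:Aw\in\mathbb Rz\}$. It is contained in
$$W_1=\{w\in H:A_Dw\in\mathbb Rz_D\},\qquad\text{where }H=\{w\perp u:A_Jw\in\mathbb Rz_J\}.$$
Here $H$ is fixed and has dimension at least $d/2$. The space $W_1$ is the kernel in $H$ of $|D|-1$ independent Gaussian functionals. It is thus a uniform subspace of $H$, of dimension at most $j+1$.

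Consequently $\mathbb E\|\Pi_{W_1}\Pi_{U_{u'}}\|_F^2\le2(j+1)^2/d=o(t^{-4})$. By (F4),
$$\mathbb P\big(\|\Pi_W\Pi_{U_{u'}}\|_F>t^{-2}/2\big)\le e^{-\Omega(d/t^4)}.$$
This absorbs the factor $e^{O(d/b)}$, because $t^4=o(b)$. The same bound holds for $W'=U_{u'}\cap u'^\perp$ with the roles exchanged. Outside these events,
$$\|\Pi_{U_u}\Pi_{U_{u'}}\|_F^2\le\|\Pi_W\Pi_{U_{u'}}\|_F^2+\|\Pi_{W'}\Pi_{U_u}\|_F^2+\rho^2\le t^{-4},$$
so the pair is not close. ∎

### A.5 Proof of Lemma 5

For part 1, let $p(u)$ be the probability that $a$ has type $l$ for $u$. This is the Gaussian measure of a ball of radius $\gamma$ lying within distance $3t$ of the origin in $\mathbb R^{j+1}$. Hence
$$p(u)\ge(\gamma/\sqrt d)^{j+1}e^{-9t^2/2}\ge2d^{-12j}.$$
Put $X=\int\mathbb 1\{a\text{ has type }l\text{ for }u\}\,p(u)^{-1}\,d\pi(u)$, so that $\mathbb EX=1$.

Consider a pair that is not close. In orthonormal coordinates, the projections of $a$ onto $U_u$ and $U_{u'}$ have cross-covariance $Q$ with $\|Q\|_F\le t^{-2}$. Where both projections have norm at most $3t$, the ratio of their joint density to the product of their densities is at most
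$$\det(\mathrm{Id}-Q^\top Q)^{-1/2}\,e^{9t^2\|Q\|}\le e^{10}.$$
Close pairs contribute at most $d^{12j}e^{-d/(2L^5)}\le1$ to $\mathbb EX^2$. Thus $\mathbb EX^2=O(1)$. By the Paley–Zygmund inequality, $X\ge1/2$ with probability $\Omega(1)$. This gives part 1.

For part 2, the matrix $\Sigma=\int uu^\top d\pi$ has trace one, and
$$\|\Sigma\|^2\le\|\Sigma\|_F^2=\iint\langle u,u'\rangle^2\,d\pi\,d\pi\le4L^{-4}.$$
By (F1), $\|\Sigma^{1/2}a\|\le2$ except with probability $e^{-L^2/4}$. In that case $\pi\{u:|\langle a,u\rangle|>t/2\}\le16/t^2\le1/4$.

The set of $u$ with $\max_i|\langle a,f_i\rangle|>L$ has expected measure at most $je^{-L^2/2}$. Its measure exceeds $1/4$ with probability at most $4je^{-L^2/2}$. The two failure probabilities sum to less than $1/d$. ∎

## Appendix B. Technical Lemmas

We use the following standard facts. See Vershynin (2018) for Gaussian and spherical concentration, Muirhead (1982) for inverse Wishart moments, and Meckes (2019) for concentration on groups.

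**(F1)** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$. For $n\ge p$, all singular values of an $n\times p$ standard Gaussian matrix are within $\sqrt p+s$ of $\sqrt n$, except with probability $2e^{-s^2/2}$.

**(F2)** An $n\times p$ standard Gaussian matrix $G$ with $|n-p|\ge2$ satisfies $\mathbb E\|G^+\|_F^2=\min\{n,p\}/(|n-p|-1)$.

**(F3)** Fix a unit vector $\xi\in\mathbb R^n$. A uniform rank-$p$ projection $\Pi$ satisfies $p/2n\le\|\Pi\xi\|^2\le2p/n$, except with probability $2e^{-\Omega(p)}$. A uniform unit vector $\omega$ satisfies $\mathbb P(|\langle\omega,\xi\rangle|>s)\le2e^{-ns^2/2}$.

**(F4)** For $n\ge3$, a function on $SO(n)$ that is $1$-Lipschitz in the Frobenius norm exceeds its Haar mean by $s$ with probability at most $e^{-\Omega(ns^2)}$.

**(F5)** (Mehler's formula.) Let $X,X'$ be jointly Gaussian standard vectors with cross-covariance $\rho\,\mathrm{Id}$, and let $F$ be square integrable. Then $\mathbb EF(X)F(X')=\sum_{l\ge0}\rho^l\|F_l\|_{L^2}^2$, where $F_l$ is the degree-$l$ Hermite component of $F$. The odd components vanish when $F$ is even.
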